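\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\tD}{\widetilde{\Delta}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title[Denoising Limits of Max-Min NN Operators]{On the Denoising Limits of Max-Min and Max-Product Neural Network Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how much noise one application of a max-min or max-product operator can remove. Our results concern all monotone filters with convex sublevel sets, a class containing the sampling, Kantorovich and Durrmeyer forms. We measure worst-case mean squared error under additive i.i.d.\ noise that is a bounded perturbation of a log-concave variable. A convex analogue $\I$ of the Fisher information decides whether the maximum operation helps. If $\I<\infty$, then on every smoothness ball of signals or images, each such filter is matched, up to a constant, by a positive linear filter. If $\I=\infty$, the best such filter beats the linear order on signals of bounded variation. In both cases we find the optimal order for these signals up to a logarithm. For Gaussian noise of variance $s^2$ and real signals of length $n$ with variation at most $V$, the optimal error is asymptotic to $sV/\sqrt{8n}$. This is exactly $\sqrt2$ times smaller than the optimal linear error. For any admissible noise with $\I<\infty$, the asymptotic gain tends to $\sqrt{2s^2\I}$ as $V\to0$. In contrast, two suitable passes reach the order $n^{-2/3}$.
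\end{abstract}
\maketitle

\section{Introduction}

The neural network (NN) operators of Costarelli and Spigler \cite{CS} are linear and positive. In line with the pseudo-linear approach of Bede et al.\ \cite{BCG,BNDD}, their sum was later replaced by a maximum \cite{CV}, and then their product by a minimum \cite{As,ADE}. \c{S}ahin and Aslan \cite{SA} recently introduced the Durrmeyer-type max-min operator, which on $[0,1]$ reads
\begin{equation}\label{D}
D_n^{(m)}(f;z)=\bigvee_{k=0}^{n-1}\frac{\int_0^1\chi(nt-k)f(t)\,dt}{\int_0^1\chi(nt-k)\,dt}\wedge\frac{\phi_\sigma(nz-k)}{\bigvee_{d=0}^{n-1}\phi_\sigma(nz-d)}.
\end{equation}
Here $\vee$ and $\wedge$ denote maximum and minimum, $\chi\ge0$ is an integrable kernel, and $\phi_\sigma$ is the bell-shaped function generated by a sigmoidal function $\sigma$. Recent multivariate and saturation results for related operators can be found in \cite{YSD,BV}.

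Noise removal is a principal reason for using these operators. The experiments in \cite{As,ADE,SA} favor max-min over max-product operators, and the Durrmeyer form over the other forms. For impulse noise they also use two passes, $1-T(1-Ty)$. To our knowledge, however, no theorem says how much noise these operators can remove, or whether they improve on the linear operators they were meant to replace.

We answer these questions for a class of filters, said to be \emph{of maximum type}, which contains all the operators above with arbitrary nonnegative kernels. The noise is additive, i.i.d.\ with variance $s^2$, and a bounded perturbation of a log-concave variable. The error is the worst-case mean squared error. The answer is governed by
\begin{equation}\label{I}
\I=\sup\Big\{\frac{(\E\psi'(\xi_1))^2}{\Var\psi(\xi_1)}:\ \psi\text{ convex, nondecreasing, Lipschitz},\ \E\psi'(\xi_1)>0\Big\},
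\end{equation}
where $\xi_1$ is one noise variable and $\psi'$ is the right derivative.

If $\I<\infty$, every filter of maximum type is matched by a positive linear filter, up to a factor depending only on the noise. This holds on every smoothness ball and in every dimension (Theorem \ref{lin}). If $\I=\infty$, the linear order can be beaten on signals of bounded variation. For these signals we find the optimal order for every admissible noise, up to a logarithm (Theorem \ref{order}).

We then compute the exact gain (Theorem \ref{sharp}). For Gaussian noise and real signals of length $n$ with total variation at most $V$, the optimal errors are asymptotic to
\[
\frac{sV}{2\sqrt n}\quad\text{(linear filters)},\qquad\frac{sV}{2\sqrt{2n}}\quad\text{(filters of maximum type)}.
\]
Thus the maximum operation is worth a factor $\sqrt2$, or about $1.5$ dB. It can sharpen the upper side of a jump, but not the lower side. For general noise with $\I<\infty$, the gain tends to $\sqrt{2s^2\I}$ as $V\to0$.

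The optimal Gaussian filter uses two kernels and an offset. The operator \eqref{D} itself, with a kernel supported in $[-o(n),o(n)]$, obtains none of this gain as $V\to0$ (Theorem \ref{durr}). For salt and pepper noise, which is not additive, no filter of maximum type that preserves constants is consistent if the salt density is positive (Theorem \ref{salt}). On the other hand, under additive noise two suitable passes reach the order $n^{-2/3}$ on signals of bounded variation (Theorem \ref{two}).

The closest earlier work is that of Arias-Castro and Donoho \cite{AD}. They showed that, at a fixed noise level, the running median has the same order of error near edges as the running mean, while two medians do better. Their negative result concerns one filter with a variable window; ours concern a whole class of nonlinear filters and give sharp constants. The gap between the linear order $n^{-1/2}$ and the Gaussian minimax order $n^{-2/3}$ is classical \cite{DJ}. Total variation denoising attains the latter \cite{MG}, and Chatterjee \cite{Ch} wrote it as a minimum of maxima of shifted local means. Our results show that the outer minimum cannot be dispensed with. Formula \eqref{I} restricts Huber's variational formula for the Fisher information \cite{HR} to increasing convex functions. The restriction to monotone functions was studied, for $M$-estimation, by Feng, Kao, Xu and Samworth \cite{FKXS}.

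\section{Preliminaries on Filters of Maximum Type and Convex Means}

We observe $f+\xi$, where $f\in\R^n$ is the signal. Except in Theorem \ref{salt}, we assume:
\begin{enumerate}
\item[(N1)] $\xi_1,\dots,\xi_n$ are i.i.d.\ with a fixed law, mean $0$ and variance $s^2>0$;
\item[(N2)] $\xi_1$ can be coupled with a variable $\zeta_1$, which is constant or has a log-concave density, so that $|\xi_1-\zeta_1|\le b_0$ for some constant $b_0$.
\end{enumerate}
This covers Gaussian noise, every bounded noise, and their sums. All moments of $\xi_1$ are finite. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, $\one=(1,\dots,1)$, and $\osc g=\max_ig_i-\min_ig_i$. Constants $c,C>0$ never depend on $n$.

A \emph{filter} is a Borel map $T:\R^n\to\R^n$. Its error on a class $\mathcal F$ is
\[
R(T,\mathcal F)=\sup_{f\in\mathcal F}\frac1n\sum_{x=1}^n\E\big(T_x(f+\xi)-f_x\big)^2 .
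\]
We say that $T$ is \emph{of maximum type} if each $T_x$ is nondecreasing in every variable and all the sets $\{y:T_x(y)\le t\}$ are convex. The filter may be tuned to $\mathcal F$ and to the noise law.

Identify $y\in\R^n$ with the function equal to $y_i$ on $(\frac{i-1}n,\frac in]$; the data are not clipped. At $z=x/n$, formula \eqref{D} becomes
\begin{equation}\label{Dd}
T_x(y)=\bigvee_k\langle\chi_k,y\rangle\wedge\omega_k(x),
\end{equation}
with probability vectors $\chi_k$ and $\max_k\omega_k(x)=1$. Now $T_x(y)\le t$ means that $\langle\chi_k,y\rangle\le t$ whenever $\omega_k(x)>t$. Hence \eqref{Dd} is of maximum type. The same holds for the sampling, Kantorovich, max-product and multivariate forms, with any number of nodes. The class is closed under finite maxima and under continuous increasing changes of the output.

Let $\Psi$ be the set of convex functions $\psi:\R\to\R$ with $0\le\psi'\le1$, and put
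\[
\Gamma(a)=\inf\{\Var\psi(\xi_1):\psi\in\Psi,\ \E\psi'(\xi_1)\ge a\}\qquad(0\le a\le1).
\]
By mixing and scaling the functions $\psi$, we see that $\Gamma$ is convex and nondecreasing, and that
\begin{equation}\label{Gam}
a^2/\I\le\Gamma(a)\le s^2a^2,\qquad\lim_{a\downarrow0}\Gamma(a)/a^2=1/\I .
\end{equation}
In particular $\I\ge s^{-2}$. For Gaussian noise, $s^2\E\psi'(\xi_1)=\E\,\xi_1\psi(\xi_1)$, so $\I=s^{-2}$.

A \emph{convex mean} is a convex nondecreasing function $\Phi:\R^n\to\R$ such that $\Phi(y+c\one)=\Phi(y)+c$. Up to a sign convention, these are the convex risk measures of \cite{FS}. A convex mean is $1$-Lipschitz in the maximum norm, and its subgradients are probability vectors. We always use the subgradient of least norm, which is a measurable choice.

Following the level set description of quasi-convex functionals in \cite{DK}, we attach to a filter of maximum type the functions
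\[
\Phi_{x,t}(y)=t+\inf\{a\in\R:T_x(y-a\one)\le t\}.
\]
Each of them is a convex mean or is identically $\pm\infty$, and
\begin{equation}\label{lev}
\Phi_{x,t}(y)>t\ \Rightarrow\ T_x(y)>t,\qquad\Phi_{x,t}(y)<t\ \Rightarrow\ T_x(y)\le t .
\end{equation}
Fix $0<\eta<1/4$. Put $\Delta_{x,t}(g)=\Phi_{x,t}(g+\xi)-g_x$, and let $\tD_{x,t}(g)$ be this variable clipped to $[-\eta,\eta]$. We write $\mathbb A$ for the uniform average over $x\in\{1,\dots,n\}$ and $t\in[2\eta,1-2\eta]$.

\begin{lemma}\label{level}
Suppose that $\osc g\le\eta$ and that $\mathcal F$ contains every signal $g+c\one$ lying in $[0,1]^n$. Then
\[
\mathbb A\,\E\tD_{x,t}(g)^2\le\frac{R(T,\mathcal F)}{1-4\eta}.
\]
\end{lemma}

\begin{proof}
Fix $x$ and $\xi$, and put $y=g-g_x\one+\xi$. Then $\tD_{x,t}(g)^2$ is the integral of $2|u|$ over those $u\in[-\eta,\eta]$ that lie strictly between $0$ and $\Phi_{x,t}(y)$. For such a $u$, put $c=t-u\in[\eta,1-\eta]$. By \eqref{lev}, applied to $y+c\one$, the number $u$ lies between $0$ and $T_x(y+c\one)-c$. Changing variables from $(t,u)$ to $(c,u)$ gives
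\[
\int_{2\eta}^{1-2\eta}\tD_{x,t}(g)^2\,dt\le\int_\eta^{1-\eta}\big(T_x(y+c\one)-c\big)^2dc .
\]
The numbers $c'=c-g_x$ occurring here satisfy $g+c'\one\in[0,1]^n$. The set of all such $c'$ is an interval of length at most $1$, independent of $x$. Extend the last integral to this interval, take expectations and average over $x$.
\end{proof}

Call the pair $(x,t)$ \emph{regular} if $\PP(|\Phi_{x,t}(\xi)|>\eta)\le1/2$. When the pair is fixed we omit it from the notation.

\begin{lemma}\label{clip}
If $(x,t)$ is regular and $\osc g\le\eta$, then $\E\Delta(g)^2\le C\,\E\tD(g)^2$, where $C$ depends only on $\eta$ and the noise.
\end{lemma}

\begin{proof}
Let $\Theta$ be any convex mean, and suppose that $\pi=\PP(|\Theta(\xi)|>\eta)\le1/2$. Couple $\xi$ with an i.i.d.\ vector $\zeta$ as in (N2), and put $G(y)=(|\Theta(y)|-b_0-\eta)_+$. Then $\PP(G(\zeta)>0)\le\pi$, and $\|\nabla G\|\le1_{\{G>0\}}$ almost everywhere. A log-concave law satisfies a Poincar\'e inequality \cite{Bo}, and its powers do so with the same constant. Hence
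\[
(1-\pi)\,\E G(\zeta)^2\le\Var G(\zeta)\le C\pi .
\]
Since $|\Theta(\xi)|\le G(\zeta)+2b_0+\eta$, it follows that
\[
\E\Theta(\xi)^2\le\E(\Theta(\xi)^2\wedge\eta^2)+C\pi\le C\,\E(\Theta(\xi)^2\wedge\eta^2).
\]
Taking $\Theta=\Phi(g+\cdot)-g_x$ proves the lemma when $\PP(|\Delta(g)|>\eta)\le1/2$. Otherwise $\E\tD(g)^2\ge\eta^2/2$. In that case, taking $\Theta=\Phi$ and using $|\Delta(g)-\Delta(0)|\le\eta$ gives $\E\Delta(g)^2\le C$, which suffices.
\end{proof}

The next lemma is a Cram\'er--Rao inequality for convex means. It rests on the fact that H\'ajek's projection \cite{Ha} preserves convexity.

\begin{lemma}\label{CR}
Let $\Phi$ be a convex mean, and let $F$ be a random signal with finitely many values, independent of $\xi$. Let $p$ be the subgradient of $\Phi$ at $F+\xi$, and put $w=\E p$.
\begin{enumerate}
\item[(a)] If $F=0$, then $\Var\Phi(\xi)\ge\sum_i\Gamma(w_i)$.
\item[(b)] If $\I<\infty$, there is a function $S$, depending only on the noise, with $\E S(\xi_1)=0$, $\E S(\xi_1)^2=\I$ and
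\[
\E\Big(\Phi(F+\xi)\sum_iw_iS(\xi_i)\Big)\ge\|w\|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Integrating out all variables except $\xi_i$ gives $\E(\Phi(F+\xi)\mid\xi_i)=\psi_i(\xi_i)$ with $\psi_i\in\Psi$. By the subgradient inequality, $\E(\psi_i(\xi_i+\delta)-\psi_i(\xi_i))\ge\delta w_i$ for $\delta>0$. Thus $\E\psi_i'(\xi_i)\ge w_i$. Part (a) follows from Bessel's inequality $\Var\Phi(\xi)\ge\sum_i\Var\psi_i(\xi_i)$.

For (b), consider the variables $(\psi(\xi_1)-\E\psi(\xi_1))/\E\psi'(\xi_1)$ with $\psi\in\Psi$ and $\E\psi'(\xi_1)>0$. They form a convex set. Its closure in $L^2$ has an element $\psi_*(\xi_1)$ of least norm, and this norm is $\I^{-1/2}$. The inner product of $\psi_*(\xi_1)$ with any element of the set is at least $1/\I$. So $S=\I\psi_*$ satisfies
\[
\E\,S(\xi_1)\psi(\xi_1)\ge\E\psi'(\xi_1)\qquad(\psi\in\Psi).
\]
This also holds when $\E\psi'(\xi_1)=0$, since $\psi(\xi_1)$ is then constant. Apply it to $\psi_i$, multiply by $w_i$ and sum.
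\end{proof}

\section{Linearization of Max-Min and Max-Product Operators}

Call $\mathcal F$ \emph{balanced} if $\mathcal F=\mathcal G\cap[0,1]^n$ for a nonempty set $\mathcal G$ such that $\lambda g+c\one\in\mathcal G$ whenever $g\in\mathcal G$, $|\lambda|\le1$ and $c\in\R$. For $\mathcal G$ one may take any \emph{smoothness ball}, that is, a ball of a seminorm vanishing on constants. Nonconvex classes of piecewise smooth images are also allowed. The geometry of the index set plays no role.

\begin{theorem}\label{lin}
Let $\mathcal F$ be balanced and let $T$ be of maximum type. Then there is a matrix $W$, whose rows are probability vectors, such that
\begin{equation}\label{lineq}
\frac1n\sum_{x,i}\Gamma(W_{xi})+\sup_{f\in\mathcal F}\frac1n\|Wf-f\|^2\le C\,R(T,\mathcal F),
\end{equation}
where $C$ depends only on the noise. In particular, if $\I<\infty$, then the positive linear filter $W$ satisfies $R(W,\mathcal F)\le Cs^2\I\,R(T,\mathcal F)$.
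\end{theorem}

\begin{proof}
Take $\eta=1/8$ and write $R=R(T,\mathcal F)$. For a regular pair $(x,t)$, let $w^{x,t}$ be the vector of Lemma \ref{CR} for $\Phi_{x,t}$ and $F=0$. For any other pair, let it be the $x$th unit vector. Let the $x$th row of $W$ be the average of $w^{x,t}$ over $t$.

For every pair,
\[
\sum_i\Gamma(w_i^{x,t})\le C\,\E\tD(0)^2 .
\]
For a regular pair this follows from Lemmas \ref{CR}(a) and \ref{clip}. For any other pair, the left side is at most $s^2$, while $\E\tD(0)^2\ge\eta^2/2$.

Next let $f\in\mathcal F$ and $g=f/8$. For a regular pair, the subgradient inequality gives
\[
\pm\big(\langle w^{x,t},g\rangle-g_x\big)\le\E\Delta(\pm g)-\E\Delta(0).
\]
Therefore, by Lemma \ref{clip},
\[
\big(\langle w^{x,t},g\rangle-g_x\big)^2\le C\,\E\big(\tD(g)^2+\tD(-g)^2+\tD(0)^2\big).
\]
For the other pairs the left side vanishes. Now apply $\mathbb A$ to both estimates. Jensen's inequality and Lemma \ref{level} give \eqref{lineq}. The last assertion follows from \eqref{Gam}, since the variance part of the error of $W$ is $\frac{s^2}n\sum_{x,i}W_{xi}^2$.
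\end{proof}

So the bias of a filter of maximum type is, up to a constant, at least that of a linear filter. A gain in order can come only from the variance, through $\Gamma$. We now show that this describes the true order for signals of bounded variation, up to a logarithm. Put
\[
\mathcal B^*(V)=\Big\{f\in\R^n:\sum_{i<n}|f_{i+1}-f_i|\le V\Big\},\qquad\mathcal B(V)=\mathcal B^*(V)\cap[0,1]^n .
\]
Let $\rho_n(V)$ be the infimum of $R(T,\mathcal B(V))$ over filters of maximum type. The unit steps are $g^j=(1_{\{i>j\}})_i$ for $1\le j<n$. Given a site $x$ and $w\in\R^n$, extended by zero, write
\[
\tau_k^+=\sum_{i\ge x+k}w_i,\qquad\tau_k^-=\sum_{i\le x-k}w_i,\qquad H_K(w)=\sum_{k=1}^K\big((\tau_k^+)^2+(\tau_k^-)^2\big).
\]
If $\sum_iw_i=1$, then $H_n(w)=\sum_j(\langle w,g^j\rangle-g^j_x)^2$.

\begin{theorem}\label{order}
Fix $V>0$ and put $\Lambda_n=\inf_{m\in\mathbb N}\{m/n+m\Gamma(1/m)\}$. Then
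\[
c\Lambda_n\le\rho_n(V)\le C\Lambda_n\log n\qquad(n\ge2).
\]
Moreover, $\rho_n(V)\asymp n^{-1/2}$ if $\I<\infty$, and $\rho_n(V)=o(n^{-1/2})$ if $\I=\infty$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $R=R(T,\mathcal B(V))$. Average \eqref{lineq} over the signals $(V\wedge1)g^j$. We obtain a site $x$ and a probability vector $w$ with
\[
\sum_i\Gamma(w_i)+H/n\le CR,\qquad H=H_n(w).
\]
The tails decrease, so $\tau_k^\pm\le\sqrt{H/k}\le1/4$ for $k=\lfloor16H\rfloor+1$. Hence fewer than $2k$ sites carry at least half of the mass of $w$. By convexity, $\sum_i\Gamma(w_i)\ge2k\,\Gamma(1/(4k))$. Taking $m=4k$ gives $\Lambda_n\le CR+4/n$.

It remains to see that $R\ge c/n$. Choose $q<q'$ and $\epsilon>0$ such that $\PP(\xi_1\le q)$ and $\PP(\xi_1\ge q')$ are at least $\epsilon$. If $\psi\in\Psi$ and $\E\psi'(\xi_1)\ge1-\epsilon/2$, then $\psi'(q)\ge1/2$. It follows that $\Gamma(1-\epsilon/2)>0$. Now either $w_x\ge1-\epsilon/2$ or $H\ge\epsilon^2/8$, and in both cases $R\ge c/n$.

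\emph{Upper bound.} Let $\Phi$ be a convex mean on $\R^M$, where $M\le n$. Split the sites into intervals with lengths in $[M,2M]$. On each interval, output $\Phi$ of its first $M$ observations minus $\E\Phi(\xi_1,\dots,\xi_M)$. The oscillations of $f$ on these intervals sum to at most $V$, so
\begin{equation}\label{block}
\rho_n(V)\le4V^2M/n+2\Var\Phi(\xi_1,\dots,\xi_M).
\end{equation}
We claim that, for all integers $M\ge m\ge1$,
\begin{equation}\label{up}
\rho_n(V)\le C\Big(\frac Mn+\frac{m^2\Gamma(1/m)}M+me^{-M/(16m)}\Big).
\end{equation}
This is trivial if $M>n$. Otherwise let $\psi\in\Psi$ satisfy $\E\psi'(\xi_1)\ge1/m$. If $\inf\psi'\ge1/(2m)$, then $s^2\le4m^2\Var\psi(\xi_1)$, and we take the arithmetic mean for $\Phi$. If not, we take the optimized certainty equivalent \cite{BT}
\[
\Phi(y)=\min_{t\in\R}\Big\{t+\frac{2m}M\sum_{i=1}^M\psi(y_i-t)\Big\}.
\]
The expression in braces tends to $+\infty$ as $t\to\pm\infty$, and $\Phi$ is a convex mean. By Chernoff's inequality, $\sum_i\psi'(\xi_i)\ge M/(2m)$ outside an event $\Omega$ of probability at most $e^{-M/(8m)}$. Outside $\Omega$, the minimum for $y=\xi$ is attained at some $t\ge0$.

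Let $\xi^{(i)}$ be $\xi$ with $\xi_i$ replaced by an independent copy $\xi_i'$. Using this $t$ for $\xi^{(i)}$, and the convexity and monotonicity of $\psi$, we get
\[
\Phi(\xi^{(i)})-\Phi(\xi)\le\frac{2m}M\big(\psi(\xi_i')-\psi(\xi_i)\big)_+\quad\text{outside }\Omega .
\]
On $\Omega$ the difference is at most $\frac{2m}M|\xi_i'-\xi_i|$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} now gives
\[
\Var\Phi(\xi)\le\sum_i\E\big(\Phi(\xi^{(i)})-\Phi(\xi)\big)_+^2\le\frac{4m^2}M\big(\Var\psi(\xi_1)+C\,\PP(\Omega)^{1/2}\big).
\]
Taking the infimum over $\psi$ in \eqref{block} proves \eqref{up}.

The choice $M=\lceil32m\log n\rceil$ gives $\rho_n(V)\le C\Lambda_n\log n$. For fixed $m$ and $\delta>0$, the choice $M=\lceil\delta\sqrt n\rceil$ gives
\[
\limsup_{n\to\infty}\sqrt n\,\rho_n(V)\le C\big(\delta+m^2\Gamma(1/m)/\delta\big).
\]
The remaining assertions follow from this, the lower bound and \eqref{Gam}.
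\end{proof}

\section{Sharp Quantitative Estimates}

From now on $K=\lceil n^{2/3}\rceil$.

\begin{lemma}\label{var}
Fix $a,b>0$. Uniformly over sites $x$ and real vectors $w$ with $\sum_iw_i=1$,
\[
a\|w\|^2+\frac bnH_K(w)\ge(1-o(1))\frac{\sqrt{ab}}{2\sqrt n}.
\]
\end{lemma}

\begin{proof}
We may assume that the left side is at most $\sqrt{ab/n}$. Then $\|w\|=o(1)$ and $H=H_K(w)=o(K)$. We have $(\tau_k^\pm)^2-(\tau_{k+1}^\pm)^2\le2\tau_k^\pm w_{x\pm k}$. For each sign, sum these inequalities over $1\le k<k^\pm$, where $k^\pm$ minimizes $|\tau_k^\pm|$ on $1\le k\le K$. By the Cauchy--Schwarz inequality,
\[
\tfrac12(1-w_x)^2\le(\tau_1^+)^2+(\tau_1^-)^2\le2\|w\|\sqrt H+H/K .
\]
Thus $2\|w\|\sqrt H\ge\frac12-o(1)$, and the arithmetic-geometric mean inequality finishes the proof.
\end{proof}

Let $\rho_n^{\rm lin}(V)$ be the infimum of $R(W,\mathcal B(V))$ over all real matrices with $W\one=\one$. On $\mathcal B^*(V)$ this condition is automatic for a linear filter of finite error.

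\begin{theorem}\label{sharp}
Let $\I<\infty$ and $0<V<1/4$. Then $\rho_n^{\rm lin}(V)\sim sV/(2\sqrt n)$, and
\[
\frac{1-4V}{\sqrt{8\I}}\le\liminf_{n\to\infty}\frac{\sqrt n\,\rho_n(V)}V\le\limsup_{n\to\infty}\frac{\sqrt n\,\rho_n(V)}V\le\frac1{\sqrt{8\I}}+\varepsilon(V).
\]
Here $\varepsilon(V)\to0$ as $V\to0$, and $\varepsilon\equiv0$ if $\I=s^{-2}$. If $\mathcal B(V)$ is replaced by $\mathcal B^*(V)$, the same holds for all $V>0$, with $1$ in place of $1-4V$. In particular, for Gaussian noise the optimal error of filters of maximum type on $\mathcal B^*(V)$ is asymptotic to $sV/\sqrt{8n}$.
\end{theorem}

\begin{proof}[Proof of the lower bounds]
For a linear filter with error $R$, average over the signals $Vg^j$. Some row $w$ satisfies $s^2\|w\|^2+\frac{V^2}nH_K(w)\le R$, and Lemma \ref{var} applies.

Now let $T$ be of maximum type and $R=R(T,\mathcal B(V))$. We may work along a subsequence on which $R=O(n^{-1/2})$. To obtain the sum of the bias and the variance, rather than the larger of the two, we linearize at a random step.

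Take $\eta=V$, and fix $0<\theta<1$ and $\gamma>0$. Let $F$ be independent of $\xi$ and uniform on the $2(n-1)$ signals $\pm\theta Vg^j$. By Lemma \ref{level}, some pair $(x,t)$ satisfies
\begin{equation}\label{pair}
\E\tD(F)^2+\gamma\,\E\tD(F/\theta)^2+\gamma\,\E\tD(0)^2\le\frac{1+2\gamma}{1-4V}R .
\end{equation}
For large $n$ this pair is regular. By Lemma \ref{clip},
\begin{equation}\label{small}
\|\Delta(F)\|_2+\|\Delta(F/\theta)\|_2=O(n^{-1/4}).
\end{equation}
Let $p$, $w$ and $S$ be as in Lemma \ref{CR}. Write $\E\tD(F)^2=E_1+E_2$, where
\[
E_1=\E\Var(\tD(F)\mid F),\qquad E_2=\E\big(\E(\tD(F)\mid F)\big)^2 .
\]

\emph{The variance $E_1$.} Put $Z=\sum_iw_iS(\xi_i)$ and $\Omega=\{|\Delta(F)|>V\}$. Then $\|Z\|_2=\sqrt\I\,\|w\|$ and $\PP(\Omega)\to0$. For any $\delta>0$, we can split $S(\xi_1)$ into a bounded centered part and a centered part of $L^2$ norm at most $\delta$. Using fourth moments for the bounded part, we get
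\[
\|Z1_\Omega\|_2\le\big(C_\delta\,\PP(\Omega)^{1/4}+\delta\big)\|w\| .
\]
Hence $\|Z1_\Omega\|_2=o(\|w\|)$. Since $\E(Z\mid F)=0$, Lemma \ref{CR}(b) gives
\[
\|w\|^2\le\E\,Z\Delta(F)\le\sqrt{\I E_1}\,\|w\|+\|\Delta(F)\|_2\|Z1_\Omega\|_2 .
\]
Thus $\|w\|\le\sqrt{\I E_1}+o(n^{-1/4})$. As $E_1=O(n^{-1/2})$, we obtain
\begin{equation}\label{E1}
E_1\ge\|w\|^2/\I-o(n^{-1/2}).
\end{equation}

\emph{The bias $E_2$.} Put $L(g)=\langle p,g\rangle-g_x$. For all $g$, the subgradient inequality says that
\[
\Delta(g)-\Delta(F)\ge L(g)-L(F).
\]
The choice $g=F/\theta$ gives $L(F)\le\frac\theta{1-\theta}(\Delta(F/\theta)-\Delta(F))$. Consequently
\[
\Delta(g)\ge L(g)-N,\qquad N=\frac{|\Delta(F)|+|\Delta(F/\theta)|}{1-\theta}.
\]
If $\osc g\le V$, then $L(g)\le V$, so also $\tD(g)\ge L(g)-N$. Take expectations for the fixed signals $g=\theta Vg^{x+k-1}$ and $g=-\theta Vg^{x-k}$, which are defined whenever the corresponding tail is nonzero. This gives
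\[
\E\tD(g)\ge\theta V\tau_k^\pm-\E N ,
\]
and $\E N=O(n^{-1/4})$ by \eqref{small}. Use $(a-b)_+^2\ge a^2-2ab$ for $a,b\ge0$, and sum over $k\le K$. Since $Kn^{-5/4}=o(n^{-1/2})$, we find
\begin{equation}\label{E2}
E_2\ge\frac{\theta^2V^2}{2n}H_K(w)-o(n^{-1/2}).
\end{equation}

By \eqref{pair}, \eqref{E1}, \eqref{E2} and Lemma \ref{var},
\[
\frac{1+2\gamma}{1-4V}R\ge(1-o(1))\frac{\theta V}{\sqrt{8\I n}} .
\]
Let $n\to\infty$, and then $\theta\to1$ and $\gamma\to0$.

For $\mathcal B^*(V)$, apply this result to the filter $y\mapsto T(By)/B$, the noise $\xi/B$ and the class $\mathcal B(V/B)$. The information becomes $B^2\I$ and the error is divided by $B^2$. We get the same bound with $1-4V/B$ in place of $1-4V$. Finally let $B\to\infty$.
\end{proof}

\begin{proof}[Proof of the upper bounds]
All estimates will be uniform over $f\in\mathcal B^*(V)$.

\emph{The filter.} Let $\psi$ be convex, with $\psi'$ Lipschitz and bounded between two positive constants. Suppose that $\E\psi(\xi_1)=0$ and $\E\psi'(\xi_1)=1$, and put $v=\E\psi(\xi_1)^2$. We can make $v$ arbitrarily close to $1/\I$. Indeed, replace a nearly optimal $\psi_0\in\Psi$ by $\delta y+\delta^{-1}\int_0^\delta\psi_0(y+u)\,du$ and normalize. The replacement increases the derivative and changes the variance by $o(1)$ as $\delta\to0$. If $\I=s^{-2}$, take $\psi(y)=y$.

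Put $h=\sqrt{2vn}/V$, $r=\lceil h\log n\rceil$ and $\lambda=1/\log n$. Let $(w_k)_{|k|\le r}$ be the probability vector proportional to $e^{-|k|/h}$. Then
\begin{equation}\label{ker}
\max_kw_k\le\frac Ch,\quad\sum_k|k|w_k\le Ch,\quad\|w\|^2\sim\frac1{4h},\quad\sum_{k\ge1}\Big(\sum_{j\ge k}w_j\Big)^2\sim\frac h8 .
\end{equation}
Call $x$ \emph{interior} if $r<x\le n-r$. For such $x$, let $M_x(y)$ be the unique root $t$ of $\sum_kw_k\psi(y_{x+k}-t)=0$. Split the sites into intervals of length $\asymp n^{1/3}$, and let $\bar y_x$ be the mean of $y$ on the interval containing $x$. Define
\begin{equation}\label{opt}
T_x(y)=M_x(y)\vee(\bar y_x-\lambda)\quad(x\text{ interior}),\qquad T_x(y)=\bar y_x\quad\text{(otherwise)}.
\end{equation}
Since $M_x(y)\le t$ is equivalent to $\sum_kw_k\psi(y_{x+k}-t)\le0$, this filter is of maximum type.

\emph{The bias of $M_x$.} For interior $x$ put
\[
\ell_x=\sum_kw_k(f_{x+k}-f_x),\qquad d_x=\sum_kw_k|f_{x+k}-f_x| .
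\]
Then $d_x\le V$ and $\sum_xd_x\le CVh$. The function $\bar\psi(u)=\E\psi(\xi_1+u)$ has the same slope bounds as $\psi$, and $|\bar\psi(u)-u|\le Cu^2$. Define $b_x$ by
\[
\sum_kw_k\bar\psi(u_k)=0,\qquad u_k=f_{x+k}-f_x-b_x .
\]
The slope bounds give $|b_x|\le Cd_x$. Also $|u_k|\le V$, because $f_x+b_x$ lies between $\min f$ and $\max f$. Hence
\[
|b_x-\ell_x|\le C\sum_kw_ku_k^2\le CVd_x ,
\]
with $C$ depending only on $\psi$. The map $f\mapsto\|\ell_+\|$ is sublinear, and $f$ is a constant plus a combination of the steps $\pm g^j$ with nonnegative coefficients of sum at most $V$. So $\|\ell_+\|\le(1+o(1))V\sqrt{h/8}$ by \eqref{ker}, and
\begin{equation}\label{bias}
\|b_+\|\le(1+C_\psi V+o(1))\,V\sqrt{h/8},\qquad\sum_x|b_x|=O(h).
\end{equation}
If $\psi(y)=y$, then $b=\ell$ and we may take $C_\psi=0$.

\emph{The fluctuation of $M_x$.} Put $Z_x=M_x(f+\xi)-f_x-b_x$ and $G=\sum_kw_k\psi(\xi_{x+k}+u_k)$. Then $\E G=0$, $|Z_x|\le C|G|$ and $\|G\|_4\le Ch^{-1/2}$. By the mean value theorem, $G=QZ_x$, where
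\[
|Q-1|\le\Big|\sum_kw_k(\psi'(\xi_{x+k})-1)\Big|+C(d_x+|Z_x|).
\]
Therefore $\|Z_x-G\|_2\le\|Z_x\|_4\|Q-1\|_4\le Ch^{-1/2}(d_x+h^{-1/2})$. Moreover,
\[
\E G^2\le\sum_kw_k^2(\sqrt v+C|u_k|)^2\le v\|w\|^2+Cd_x/h .
\]
It follows that $\E Z_x^2\le v\|w\|^2+C(d_x+h^{-1/2})/h$. In particular,
\begin{equation}\label{fluc}
\E Z_x^2\le\frac Ch,\qquad\sum_x\E Z_x^2\le(1+o(1))\frac{vn}{4h}.
\end{equation}

\emph{The error of $T$.} Put $A_x=\bar f_x-f_x+\bar\xi_x$. We have $\sum_x(\bar f_x-f_x)^2=O(n^{1/3})$, $\E\bar\xi_x^2=O(n^{-1/3})$, and
\[
\E(\bar\xi_x-\lambda)_+^2\le\lambda^{-2}\E\bar\xi_x^4=o(n^{-1/2}).
\]
So the non-interior sites contribute $o(\sqrt n)$ to the total squared error, and $\sum_x\E(A_x-\lambda)_+^2=o(\sqrt n)$. At an interior site the error is $e_x=(b_x+Z_x)\vee(A_x-\lambda)$.

Let $\mathcal E$ be the set of interior sites with $|b_x|>\lambda$. By \eqref{bias}, $|\mathcal E|=O(h/\lambda)$ and $\sum_{x\notin\mathcal E}b_x^2=O(\lambda h)$. Outside $\mathcal E$ we use
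\[
e_x^2\le(b_x+Z_x)^2+(A_x-\lambda)_+^2 .
\]
By \eqref{fluc}, these sites contribute at most $vn/(4h)+o(\sqrt n)$. On $\mathcal E$ we use
\[
|e_x|\le(b_x)_++|Z_x|+|A_x|+\lambda .
\]
Here $\sum_{x\in\mathcal E}\E(|Z_x|+|A_x|+\lambda)^2=O(\lambda^2|\mathcal E|+n^{1/3})=o(\sqrt n)$. So $\mathcal E$ contributes at most $\|b_+\|^2+o(\sqrt n)$. Altogether,
\begin{align*}
R(T,\mathcal B^*(V))&\le\frac v{4h}+(1+C_\psi V)^2\frac{V^2h}{8n}+o(n^{-1/2})\\
&\le\big((1+C_\psi V)^2+o(1)\big)V\sqrt{\frac v{8n}} .
\end{align*}
Taking the infimum over $\psi$ gives the upper bound, with the stated properties of $\varepsilon$.

For the linear bound, use $\sum_kw_ky_{x+k}$ at interior sites and $\bar y_x$ elsewhere, with $h=s\sqrt n/V$. Both sides of a step now count, so $\|\ell\|^2\le(1+o(1))V^2h/4$. The error is at most
\[
\frac{s^2}{4h}+\frac{V^2h}{4n}+o(n^{-1/2})\sim\frac{sV}{2\sqrt n}.\qedhere
\]
\end{proof}

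\section{Applications}

\textbf{The Durrmeyer-type operator under Gaussian noise.}
For Gaussian noise, \eqref{opt} is the maximum of a wide weighted mean and a slightly lowered narrow mean. The operator \eqref{D} uses translates of a single kernel, and this is not enough to obtain the gain.

\begin{theorem}\label{durr}
Let the noise be Gaussian and $0<V<1/4$. Let $\sigma$ and $\chi$ in \eqref{D} depend on $n$, with $\chi=0$ outside $[-K_n,K_n]$ and $K_n=o(n)$. Then
\[
R(D_n^{(m)},\mathcal B(V))\ge(1-4V-o(1))\,\rho_n^{\rm lin}(V).
\]
\end{theorem}

\begin{proof}
We may assume that $K_n\ge K$ is an integer and that the error $R$ is $O(n^{-1/2})$. Take $\eta=V$ and $\gamma>0$, and let $F$ be uniform on the signals $\pm Vg^j$. By Lemma \ref{level}, some pair with $3K_n<x\le n-3K_n$ satisfies
\[
\E\tD(F)^2+\gamma\,\E\tD(0)^2\le\frac{1+\gamma+o(1)}{1-4V}R .
\]
By \eqref{Dd}, $\Phi(y)=\max_{k\in\mathcal K}\langle\chi_k,y\rangle$, where $\mathcal K=\{k:\omega_k(x)>t\}$. Put $N=\Phi(\xi)\vee\Phi(-\xi)$, a seminorm of $\xi$. Lemma \ref{clip} and the equivalence of Gaussian moments give $\|N\|_4=O(n^{-1/4})$.

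If some $k\in\mathcal K$ had $|k-x|>2K_n$, then $K_n$ values of $F$ would give $\Delta(F)\ge V-N$. This would force $R\ge cn^{-1/3}$, which is impossible. Hence the vectors $\chi_k$, $k\in\mathcal K$, are supported within distance $3K_n$ of $x$ and are translates of one another. Let $\nu$ be their common Euclidean norm and $P$ their convex hull.

Tsirelson's formula (see \cite{Vi}) states that, for a standard Gaussian vector $G$ and $\lambda>0$,
\[
\E\exp\max_{u\in P}\Big(\lambda\langle u,G\rangle-\frac{\lambda^2}2\|u\|^2\Big)=\sum_{j\ge0}\frac{\mathrm V_j(P)}{(2\pi)^{j/2}}\lambda^j ,
\]
where $\mathrm V_j(P)\ge0$ are the intrinsic volumes. Almost surely $\langle\cdot,G\rangle$ is maximized on $P$ at a single vertex. So the exponent equals $\lambda\Phi(G)-\lambda^2(\nu^2/2+o(1))$ as $\lambda\to0$, with a bounded $o(1)$ term. Comparing coefficients of $\lambda^2$ gives $\E\Phi(\xi)^2\ge s^2\nu^2$.

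For steps with $|j-x|>3K_n$ we have $\Delta(F)=\Phi(\xi)$. Clipping lowers its second moment by at most $\E N^4/V^2=O(1/n)$. For steps with $x-K\le j<x+K$, let $k^+$ and $k^-$ be the largest and smallest elements of $\mathcal K$. Then $\tD(\pm Vg^j)$ is within $N$ of $\pm V(\langle\chi_{k^\pm},g^j\rangle-g_x^j)$. Adding these two contributions,
\[
\E\tD(F)^2\ge\frac12\sum_\pm\Big(s^2\nu^2+\frac{V^2}nH_K(\chi_{k^\pm})\Big)-o(n^{-1/2}).
\]
By Lemma \ref{var}, the right side is at least $(1-o(1))sV/(2\sqrt n)$. Let $\gamma\to0$.
\end{proof}

\textbf{Noise with an upper endpoint.}
The next result identifies a situation in which the maximum gains a power of $n$.

\begin{theorem}\label{edge}
Fix $V>0$. Suppose that $\xi_1\le b$ and $\PP(\xi_1\ge b-u)\asymp u^\beta$ as $u\downarrow0$. If $0<\beta<2$, then $\rho_n(V)\asymp n^{-2/(2+\beta)}$, and a shifted block maximum attains this order. If $\beta>2$, then $\I<\infty$.
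\end{theorem}

\begin{proof}
Put $U=b-\xi_1$. Let $\psi\in\Psi$ and $\kappa^2=\Var\psi(\xi_1)$. Comparing two independent copies gives
\[
\kappa^2\ge\PP(U\le u/2)\,\PP(U\ge u)\,\big(u\psi'(b-u)/2\big)^2 .
\]
Use this for small $u$, and the monotonicity of $\psi'$ for the other $u$. We get $\psi'(b-u)\le C\kappa(1+u^{-1-\beta/2})$ for all $u>0$. If $\beta>2$, then $\E\psi'(\xi_1)\le C\kappa$, so $\I<\infty$.

If $\beta<2$, use $\psi'\le1$ on $\{U\le\epsilon\}$ to obtain
\[
\E\psi'(\xi_1)\le C\epsilon^\beta+C\kappa\epsilon^{\beta/2-1}\qquad(0<\epsilon\le1).
\]
Choosing $C\epsilon^\beta=a/2$ shows that $\Gamma(a)\ge ca^{1+2/\beta}$. Theorem \ref{order} now gives the lower bound. For the upper bound, integration of $\PP(U>u)^M$ shows that $\E(b-\max_{i\le M}\xi_i)^2\le CM^{-2/\beta}$. Apply \eqref{block} with $\Phi=\max$ and $M\asymp n^{\beta/(2+\beta)}$.
\end{proof}

\begin{remark}
For uniform noise, $\rho_n(V)\asymp n^{-2/3}$. The same holds for $\xi_1=1-X$, where $X$ is standard exponential. For the reflected noise $\xi_1=X-1$, however, $\E\,\xi_1\psi(\xi_1)=\E\,X\psi'(\xi_1)\ge\E\psi'(\xi_1)$, since $\psi'$ increases. Then $\I=1$, and the order is only $n^{-1/2}$.
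\end{remark}

\textbf{Salt and pepper noise.}
In the experiments of \cite{SA}, one pass of \eqref{D} visibly suppresses both kinds of impulses. Nevertheless, an error remains that does not vanish as $n$ grows.

\begin{theorem}\label{salt}
Let $Y_i$ equal $1$ with probability $\epsilon_1>0$, equal $0$ with probability $\epsilon_0$, and equal $f_i$ otherwise. Let $T$ be of maximum type, with $T(c\one)=c\one$ for $0\le c\le1$. If $f=a\one$, $0\le a<1$, and $\delta=\epsilon_1-(\epsilon_0+\epsilon_1)a>0$, then
\[
\E(T_x(Y)-a)^2\ge\delta^3/3\qquad\text{for all }n\text{ and }x.
\]
\end{theorem}

\begin{proof}
For $0<t<1$ we have $\Phi_{x,t}(0)=0$. So $\Phi_{x,t}(y)\ge\langle p,y\rangle$ for a probability vector $p$. The variable $\langle p,Y\rangle$ lies in $[0,1]$ and has mean $a+\delta$. By \eqref{lev},
\[
\PP(T_x(Y)>t)\ge\PP(\langle p,Y\rangle>t)\ge a+\delta-t .
\]
Multiply by $2(t-a)$ and integrate over $a<t<a+\delta$.
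\end{proof}

\textbf{Two passes.}
We return to (N1) and (N2). The following estimator is a variant of the multiscale procedures in \cite{LMS,Ch}. The additional point is that it fits the two-pass scheme of \cite{As,SA}, with two different filters and no extra intermediate values.

\begin{theorem}\label{two}
Fix $V>0$. There are filters $T^1,T^2$ of maximum type such that $y\mapsto\one-T^2(\one-T^1y)$ has error $O(n^{-2/3})$ on $\mathcal B^*(V)$.
\end{theorem}

\begin{proof}
Let $J=\lceil\frac13\log_2n\rceil$. For $0\le j\le J$, divide $(0,n]$ into $2^{J+j}$ equal intervals. Each contains $\asymp n^{2/3}2^{-j}$ sites. Fix $x$. Let $\bar y^{(j)}$ be the mean of $y$, and $o_j$ the oscillation of $f$, on the interval of level $j$ containing $x$. Put $\lambda_j=n^{-1/3}2^{3j/4}$ and
\[
U_j=\max_{j\le k\le J}\big(\bar y^{(k)}-\lambda_k\big)+2\lambda_j,\qquad\hat f_x=\min_{0\le j\le J}U_j .
\]
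The numbers $U_j$ depend on $x$ only through its finest interval, which has at least $J+1$ sites for large $n$. Let $T^1$ list $U_0,\dots,U_J$ cyclically on these sites, and let $T^2$ take the maximum over each finest interval. Then $\one-T^2(\one-T^1y)=\hat f$.

Let $y=f+\xi$ and $N=\max_k(|\bar\xi^{(k)}|-\lambda_k)_+$, and fix a level $l$. Clearly $U_l-f_x\le o_l+2\lambda_l+N$. For every $j$, the choice $k=j\vee l$ gives $U_j-f_x\ge-o_l-2\lambda_l-N$. Hence
\[
|\hat f_x-f_x|\le\min_l(o_l+2\lambda_l)+N,\qquad\E N^2\le\sum_k\lambda_k^{-6}\,\E(\bar\xi^{(k)})^8\le Cn^{-2/3}.
\]
Choose the first $l$ with $o_l\le\lambda_l$, so that the minimum is at most $3\lambda_l$. Its square, summed over the sites with $l=0$, is at most $9n^{1/3}$. For $l\ge1$, at most $V/\lambda_{l-1}$ intervals of level $l-1$ are involved. They contribute at most $Cn^{2/3}2^{-l}\lambda_l=Cn^{1/3}2^{-l/4}$. Where no such $l$ exists, the minimum is at most $3o_J$, and these sites contribute at most $CV^2n^{1/3}$. Sum and divide by $n$.
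\end{proof}

\section{Concluding Remarks}

Under (N1) and (N2), one pass of a filter of maximum type can improve the order of linear filtering on balanced classes exactly when $\I=\infty$. For Gaussian noise and real signals of bounded variation, the best single pass gains a factor $\sqrt2$, whereas two passes reach the minimax order $n^{-2/3}$ of \cite{DJ}.

Several questions are not settled here. Theorem \ref{order} leaves a logarithmic gap for general noise with $\I=\infty$. When $\I>s^{-2}$, or when the range is restricted to $[0,1]$, Theorem \ref{sharp} identifies the constant only as $V\to0$. For images, Theorem \ref{lin} bounds the gain when $\I<\infty$, but we have not computed its exact value.

\end{document}
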